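\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\thet}{\boldsymbol{\theta}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\barg}{\bar{\mathbf{g}}}
\newcommand{\tmix}{\tau_{mix}}
\newcommand{\tmax}{\tau_{max}}
\newcommand{\tema}{\tau_{ema}}
\newcommand{\rms}[1]{\left\|#1\right\|_{\mathrm{rms}}}

\title{A Short Proof of the Finite-Time Rate for\\ Delayed Stochastic Approximation under Markovian Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous reinforcement learning leads to stochastic approximation (SA) schemes whose updates are both stale and temporally correlated. Adibi et al.\ (2024) proved that the last iterate of such a scheme approaches a ball around the solution exponentially fast, on a time scale that is linear in the maximum delay $\tmax$ and the mixing time $\tmix$. Their proof bounds sixteen error terms and controls the iterates through two inductions. We give a self-contained proof of about one page, under the same assumptions, with the same exponent and smaller constants. One three-term identity handles the delay and the correlations together. All errors are measured against the largest root-mean-square error of the run, and this unknown is eliminated at the end by solving a linear inequality. Since no bound on the iterates has to be maintained from step to step, the argument also shows that $\tmax$ can be replaced by the peak of a moving average of the delays, with no change to the algorithm.
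\end{abstract}

\section{INTRODUCTION}

Stochastic approximation (SA), which goes back to \citet{rm}, solves an equation from noisy evaluations of the map that defines it. When SA is run asynchronously for reinforcement learning, two complications arise together. Each evaluation may have been made at an outdated iterate, and successive evaluations use samples from a single Markov trajectory.

The main theorem of \citet[Theorem~2]{adibi} shows that the costs of these two effects add rather than multiply. For a strongly monotone problem with bounded time-varying delays, a step size of order $1/(\tmix+\tmax)$ suffices, and the last iterate converges to a noise ball with an exponent of the same order. The statement is short, but its proof takes several pages of estimates. The purpose of this paper is to prove the same theorem in about a page, using only the Markov property and the triangle and Cauchy--Schwarz inequalities.

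\subsection{Related Works}

We review the closest analyses and identify the ideas we take from them.

$\bullet$ \textit{SA under Markovian Sampling.} Conditioning on an iterate one mixing time in the past is a standard device \citep{duchi,bhandari,srikant}, and we use it; see \citet{chen} for a recent account. \citet{adibi} and \citet{mitra} introduced the view that the resulting errors form a perturbation controlled by a uniform second-moment bound on the iterates. We keep that view. Both papers establish the bound by induction before deriving a rate. \citet{mitra} gives a compact version of the induction for TD learning without delays. For the delayed theorem, we know of no proof simpler than the original.

$\bullet$ \textit{Delays in Optimization and SA.} For gradient methods with a constant delay and independent noise, sharp rates follow from generating functions \citep{arjevani} or error feedback \citep{stich}. Time-varying delays are often treated with a sequence lemma of \citet{feyz}. \citet{dalfabbro} apply that lemma to multi-agent TD learning under Markovian sampling, and their exponent loses a further factor of $\tmix+\tmax$. They already interpret $\tmix+\tmax$ as an effective delay, look back by that amount, and avoid introducing the undelayed sample. A look-back over the delay plus the mixing time also appears at the end of the expansion in \citet{adibi}.

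$\bullet$ \textit{Small-Gain Arguments.} Bounding a finite maximum by a constant plus a fraction of itself is the classical small-gain principle \citep{zames}, used in distributed optimization by \citet{nedic}, among others. We use it in place of the inductions mentioned above.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A Short Proof at Full Strength:} Theorem~\ref{thm:main} contains Theorem~2 of \citet{adibi}, with explicit constants and for every horizon. Its complete proof is in Appendix~\ref{app:main} and uses no result from the works above.

\item \textbf{Fewer Ingredients:} We make one comparison with a past iterate, unroll the resulting recursion, and bound the iterates last. This removes the separate analysis of the delay error and both boundedness inductions. Table~\ref{tab} compares the two proofs.

\item \textbf{Moving-Average Delays:} Theorem~\ref{thm:ema} uses the same two lemmas to replace $\tmax$ by the peak of a moving average of the delays.
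\end{enumerate}

\textit{Scope.} We study the plain delayed update. The warm-up result of \citet{adibi} for constant delays and their delay-adaptive algorithm are not revisited.

\begin{table}[t]
\centering
\caption{The two proofs of the time-varying-delay theorem. The middle column refers to Appendix~B.2 of \citet{adibi}. Both proofs also unroll a scalar linear recursion.}
\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
 & Adibi et al. & This paper\\
\midrule
Auxiliary lemmas & 4 & 2\\
Error terms bounded to obtain the one-step recursion & 16 & 5\\
Applications of mixing & 3 & 1\\
Inductions to bound the iterates & 2 & 0\\
Step-size constant $C$ & 196 & 44\\
\bottomrule
\end{tabular}
\end{table}

\section{PROBLEM FORMULATION}

\subsection{SA with Delayed Updates}

Let $\{o_t\}_{t\ge0}$ be a time-homogeneous Markov chain with stationary distribution $\pi$. Given an operator $\g(\thet,o)\in\mathbb{R}^m$, we seek a root $\thet^*\in\mathbb{R}^m$ of
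\[
\barg(\thet)\triangleq\E_{o\sim\pi}[\g(\thet,o)].
\]
TD learning with linear function approximation and stochastic gradient descent on Markovian data are examples. From a fixed $\thet_0$, with step size $\alpha>0$ and a given sequence of integer delays $\{\tau_t\}$, the iterates follow
\begin{equation}\label{eq:sa}
\thet_{t+1}=\thet_t+\alpha\,\g(\thet_{t-\tau_t},o_{t-\tau_t}),\qquad 0\le\tau_t\le t.
\end{equation}
We measure the error by the Euclidean distance $r_t\triangleq\|\thet_t-\thet^*\|$.

\subsection{Assumptions and Definitions}

The hypotheses are those of \citet{adibi}.

\begin{assumption}\label{a:chain}
The chain $\{o_t\}$ is irreducible and aperiodic.
\end{assumption}

\begin{assumption}\label{a:mono}
There are $\thet^*$ with $\barg(\thet^*)=0$ and $\mu>0$ such that $\langle\thet-\thet^*,\barg(\thet)\rangle\le-\mu\|\thet-\thet^*\|^2$ for every $\thet$.
\end{assumption}

\begin{assumption}\label{a:lip}
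There are $L,\sigma>0$ such that, for all $\thet,\thet'$ and $o$,
\[
\|\g(\thet,o)-\g(\thet',o)\|\le L\|\thet-\thet'\|,\qquad \|\g(\thet,o)\|\le L(\|\thet\|+\sigma).
\]
\end{assumption}

\begin{assumption}\label{a:delay}
No delay exceeds the integer $\tmax\ge0$.
\end{assumption}

\begin{definition}\label{d:mix}
The mixing time $\tmix$ is a positive integer such that, for every $\thet$, every starting state $o_0$ and every $k\ge\tmix$,
\[
\big\|\E[\g(\thet,o_k)\mid o_0]-\barg(\thet)\big\|\le\alpha(\|\thet\|+1).
\]
\end{definition}

Assumption~\ref{a:chain} enters only through Definition~\ref{d:mix}. Enlarging $L$ or $\sigma$ preserves Assumption~\ref{a:lip}, so we adopt the normalization used in the proofs of \citet[Appendix~B]{adibi}:
\begin{equation}\label{eq:norm}
L\ge1,\qquad \sigma\ge\max\{1,\|\thet_0\|,\|\thet^*\|\}.
\end{equation}

\begin{remark}\label{r:delays}
As in the original proof, the delay sequence is treated as fixed. Theorem~\ref{thm:main} extends to random delays that are independent of the chain, by conditioning on them. If the delays may depend arbitrarily on the samples, the bound is false; see Appendix~\ref{app:example}.
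\end{remark}

\section{STOCHASTIC APPROXIMATION WITH TIME-VARYING DELAYS}

We prove the theorem of \citet{adibi} in the following explicit form.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:chain}--\ref{a:delay} hold, and put $h\triangleq\tmix+\tmax$. If $\alpha\le\frac{\mu}{22L^2h}$, then the iterates~\eqref{eq:sa} satisfy, for every $T\ge0$,
\begin{equation}\label{eq:main}
\E[r_T^2]\le(1-2\alpha\mu)^T\,r_0^2+\frac{22\,\alpha L^2h}{\mu}\,(r_0+2\sigma)^2.
\end{equation}
In particular, with $\bar\tau\triangleq\max\{\tmix,\tmax\}$ and $C=44$, every $\alpha\le\frac{\mu}{CL^2\bar\tau}$ gives
\begin{equation}\label{eq:source}
\E[r_T^2]\le\left(4\exp(-2\alpha\mu T)+352\,\frac{\alpha L^2(\tmix+\tmax)}{\mu}\right)\sigma^2,
\end{equation}
and the choice $\alpha=\frac{\mu}{CL^2\bar\tau}$ gives
\begin{equation}\label{eq:tuned}
\E[r_T^2]\le\left(4\exp\left(-\frac{2\mu^2T}{CL^2\bar\tau}\right)+16\right)\sigma^2.
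\end{equation}
\end{theorem}

\textbf{Main Takeaways:} Inequalities~\eqref{eq:source} and~\eqref{eq:tuned} are the two assertions of \citet[Theorem~2]{adibi}, which are stated there for $T\ge3\bar\tau$ with unspecified universal constants. The shorter proof therefore loses nothing. It concerns the last iterate, needs no projection, keeps the exponent $2\alpha\mu T$, and has the same dependence on $\mu$, $L$, $\sigma$, $\tmix$ and $\tmax$.

\subsection{Overview of the Proof Technique}

Write
\[
\x_t\triangleq\thet_t-\thet^*,\qquad \g_t\triangleq\g(\thet_{t-\tau_t},o_{t-\tau_t}),\qquad u_t\triangleq\E[r_t^2],\qquad \rho\triangleq1-2\alpha\mu,
\]
and let $\rms{X}\triangleq(\E\|X\|^2)^{1/2}$. Fix the horizon $T$ and define
\begin{equation}\label{eq:M}
M\triangleq2\sigma+\max_{0\le t\le T}\sqrt{u_t}.
\end{equation}
The number $M$ is finite, because finitely many steps of linear growth leave each iterate a bounded random variable. We need nothing else about $M$ until the end of the proof. There are three points to address.

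$\bullet$ \textbf{Bounding the Drift.} Every step has root-mean-square length at most $\alpha LM$, however stale its direction is. Drift bounds then follow from the triangle inequality.

$\bullet$ \textbf{Delays and Temporal Correlations.} The original proof adds and subtracts the undelayed direction $\g(\thet_t,o_t)$. This introduces the sample $o_t$, which the update need not use, and its effect must then be estimated twice with opposite signs. We go directly to a time $s$ that precedes the sample actually used by at least $\tmix$ steps. In the product $\langle\x_t,\g_t\rangle$ we replace both iterates by $\thet_s$. Mixing applies to the new product, and the two remainders are drift terms.

$\bullet$ \textbf{Stability.} We unroll the recursion with $M$ still unknown. This gives $u_t\le\rho^tu_0+\varepsilon M^2$ for all $t\le T$, with $\varepsilon\le1/4$. Substituting into~\eqref{eq:M} yields $M\le2\sigma+r_0+M/2$. Boundedness is thus read off from the inequality that gives the rate.

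\subsection{Auxiliary Lemmas}

The two lemmas below need no restriction on the step size and no bound on the delays. The first limits how fast the iterates move.

\begin{lemma}\label{l:drift}
For all $0\le j,k\le T$,
\[
(i)\ \rms{\g_k}\le LM,\qquad
(ii)\ \rms{\x_j-\x_k}\le\alpha LM\,|j-k|,\qquad
(iii)\ |u_j-u_k|\le2\alpha LM^2\,|j-k|.
\]
\end{lemma}

The second is the one-step recursion, and it contains our only use of mixing.

\begin{lemma}\label{l:step}
If $\ell$ and $t$ are integers with $\tmix+\tau_t\le\ell\le t<T$, then
\begin{equation}\label{eq:step}
u_{t+1}\le\rho\,u_t+11\,\alpha^2L^2\ell M^2.
\end{equation}
\end{lemma}

\section{STOCHASTIC APPROXIMATION WITH OCCASIONAL LONG DELAYS}

The induction of \citet{adibi} requires the contraction to outweigh the perturbation at every step, including the step with the longest delay. Our proof compares them only after summation, so an occasional long delay can be offset by the steps around it. For $\alpha<1/(2\mu)$, define the peak exponential moving average of the delays,
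\[
\tema\triangleq\max_{0\le t\le T}\,(1-\rho)\sum_{k=0}^{t-1}\rho^{\,t-1-k}\tau_k.
\]
Like $\tmix$, it depends on $\alpha$. It never exceeds the largest delay.

\begin{theorem}\label{thm:ema}
Let Assumptions~\ref{a:chain}--\ref{a:lip} hold, and fix $T\ge0$ and $\alpha<1/(2\mu)$. If $\alpha\le\frac{\mu}{22L^2(\tmix+\tema)}$, then the iterates~\eqref{eq:sa} satisfy
\[
\E[r_T^2]\le\left(56\exp(-2\alpha\mu T)+550\,\frac{\alpha L^2(\tmix+\tema)}{\mu}\right)(r_0+2\sigma)^2.
\]
\end{theorem}

\textbf{Discussion and Insights.} Suppose that $\tau_t=D$ at the positive multiples of $D$, and $\tau_t=0$ otherwise. Since $\rho^D\le1/(1+2\alpha\mu D)$, we have $\tema\le(1-\rho)D/(1-\rho^D)\le1+2\alpha\mu D$. Theorem~\ref{thm:ema} therefore applies whenever
\[
\alpha\le\min\left\{\frac{\mu}{88L^2\tmix},\ \frac{1}{10L\sqrt D}\right\},
\]
whereas Theorem~\ref{thm:main} requires $\alpha=O(1/D)$. A square-root dependence on the maximum delay was obtained by \citet{koloskova} for asynchronous gradient descent with independent noise. The delay-adaptive rule of \citet{adibi} serves a different purpose: it discards stale updates so that the step size can be chosen without knowing the delays. Theorem~\ref{thm:ema}, proved in Appendix~\ref{app:ema}, keeps every update but needs a bound on $\tema$.

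\section{CONCLUSIONS AND FUTURE WORK}

The finite-time rate of delayed SA under Markovian sampling follows from a bound on the step length, one look-back, and a linear inequality for the largest error. Two questions remain for this approach.
\begin{enumerate}
\item Can it give the multi-agent speedup of \citet{dalfabbro} together with the exponent of Theorem~\ref{thm:main}? Lemma~\ref{l:drift}(i) would have to account for variance reduction across agents.
\item Can a weighted version of~\eqref{eq:M} treat diminishing step sizes as briefly?
\end{enumerate}

\appendix

\section{Proofs of the Theorems}

\subsection*{Preliminaries}

The norm $\rms{\cdot}$ obeys the triangle inequality and $\E\langle X,Y\rangle\le\rms{X}\rms{Y}$. Since $\barg$ is $L$-Lipschitz, Assumption~\ref{a:mono} forces $\mu\le L$. By~\eqref{eq:norm} we have $\|\thet_k\|+\sigma\le r_k+2\sigma$, so~\eqref{eq:M} gives
\begin{equation}\label{eq:size}
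\rms{\x_k}\le M\qquad\text{and}\qquad\rms{\,\|\thet_k\|+\sigma\,}\le M,\qquad 0\le k\le T.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main} and Related Lemmas}\label{app:main}

\noindent\textbf{Proof of Lemma~\ref{l:drift}.}
Part (i) follows from the growth bound in Assumption~\ref{a:lip} and~\eqref{eq:size} at time $k-\tau_k$. For (ii), sum (i) over the $|j-k|$ steps between the two times. For (iii), write $u_j-u_k=\E\langle\x_j-\x_k,\x_j+\x_k\rangle$ and apply (ii) and~\eqref{eq:size}.\hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma~\ref{l:step}.}
Put $s=t-\ell$ and $d=t-\tau_t$, so that $s\ge0$ and $s+\tmix\le d\le t$. Let $\Delta=\alpha L^2\ell M^2$. Since $\g_t=\g(\thet_d,o_d)$,
\[
\langle\x_t,\g_t\rangle
=\underbrace{\langle\x_s,\g(\thet_s,o_d)\rangle}_{A_1}
+\underbrace{\langle\x_s,\g(\thet_d,o_d)-\g(\thet_s,o_d)\rangle}_{A_2}
+\underbrace{\langle\x_t-\x_s,\g_t\rangle}_{A_3}.
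\]
Condition on $o_0,\dots,o_s$. This fixes $\thet_s$, and by the Markov property $o_d$ is distributed as the chain run for $d-s\ge\tmix$ steps from $o_s$. Definition~\ref{d:mix} and $\sigma\ge1$ give the first inequality in
\[
\E[A_1]\le\E\langle\x_s,\barg(\thet_s)\rangle+\alpha\,\E\big[r_s(\|\thet_s\|+\sigma)\big]
\le-\mu u_s+\alpha M^2
\le-\mu u_t+3\Delta.
\]
The second uses Assumption~\ref{a:mono} and~\eqref{eq:size}. The third uses Lemma~\ref{l:drift}(iii), $\mu\le L$ and $L^2\ell\ge1$. By Lipschitz continuity and Lemma~\ref{l:drift}(i),(ii),
\[
\E[A_2]\le M\cdot L\cdot\alpha LM\ell=\Delta,\qquad \E[A_3]\le\alpha LM\ell\cdot LM=\Delta.
\]
Adding the three bounds, we get
\begin{equation}\label{eq:inner}
\E\langle\x_t,\g_t\rangle\le-\mu u_t+5\Delta.
\end{equation}
Finally, $\x_{t+1}=\x_t+\alpha\g_t$ and $\alpha\,\E\|\g_t\|^2\le\alpha L^2M^2\le\Delta$, so
\begin{equation}\label{eq:square}
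u_{t+1}=u_t+2\alpha\,\E\langle\x_t,\g_t\rangle+\alpha^2\,\E\|\g_t\|^2\le\rho\,u_t+11\alpha\Delta,
\end{equation}
which is~\eqref{eq:step}.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Let $\varepsilon=11\alpha L^2h/(2\mu)$. The step-size condition gives $\varepsilon\le1/4$ and, as $\mu\le L$, also $0<\rho<1$. We claim that
\begin{equation}\label{eq:open}
u_t-\rho^tu_0\le\varepsilon M^2,\qquad 0\le t\le T.
\end{equation}
For $t\le h$, Lemma~\ref{l:drift}(iii), the inequality $1-\rho^t\le2\alpha\mu t$ and $\mu\le L$ give
\[
u_t-\rho^tu_0=(u_t-u_0)+(1-\rho^t)u_0\le2\alpha(L+\mu)hM^2\le\varepsilon M^2.
\]
For $h\le t<T$, Lemma~\ref{l:step} with $\ell=h$ reads $u_{t+1}-\varepsilon M^2\le\rho\,(u_t-\varepsilon M^2)$. Unrolling this from time $h$ proves~\eqref{eq:open}.

By~\eqref{eq:open}, $\sqrt{u_t}\le r_0+M/2$ for all $t\le T$. Hence $M\le2\sigma+r_0+M/2$. As $M$ is finite,
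\[
M\le2(r_0+2\sigma).
\]
Inserting this into~\eqref{eq:open} at $t=T$ gives~\eqref{eq:main}. Inequalities~\eqref{eq:source} and~\eqref{eq:tuned} follow from $h\le2\bar\tau$, $r_0\le2\sigma$ and $\rho^T\le\exp(-2\alpha\mu T)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ema}}\label{app:ema}

Let $\ell_t=\tmix+\tau_t$ and $n=\lfloor2/(5\alpha L)\rfloor$. We first check that~\eqref{eq:step} holds with $\ell=\ell_t$ whenever $n\le t<T$. If $\ell_t\le t$, this is Lemma~\ref{l:step}. Otherwise $\ell_t\ge n+1>2/(5\alpha L)$, and Cauchy--Schwarz alone gives
\[
\E\langle\x_t,\g_t\rangle+\mu u_t\le2LM^2\le5\alpha L^2\ell_tM^2.
\]
This is~\eqref{eq:inner}, so~\eqref{eq:square} again yields~\eqref{eq:step}.

For $t\le\min\{n,T\}$, Lemma~\ref{l:drift}(ii) gives $\sqrt{u_t}\le B\triangleq r_0+\frac25M$. Unrolling from time $n$, we obtain for all $t\le T$
\[
u_t\le\rho^{\max\{t-n,0\}}B^2+11\alpha^2L^2M^2\sum_{k=0}^{t-1}\rho^{\,t-1-k}\ell_k
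\le\rho^{\max\{t-n,0\}}B^2+\varepsilon M^2,
\]
where now $\varepsilon=11\alpha L^2(\tmix+\tema)/(2\mu)\le1/4$. Therefore $M\le2\sigma+r_0+\frac25M+\frac12M$, which gives $M\le10(r_0+2\sigma)$ and $B\le5(r_0+2\sigma)$. Since $2\alpha\mu n\le4/5$, we have $\rho^{\max\{T-n,0\}}\le e^{4/5}\exp(-2\alpha\mu T)$. Taking $t=T$ and using $25e^{4/5}<56$ completes the proof.\hfill$\square$

\section{Delays That Depend on the Samples}\label{app:example}

We justify the last sentence of Remark~\ref{r:delays}. Take $m=1$, $g(\theta,o)=o-\theta$ and $\theta_0=\theta^*=0$, with the $o_t$ independent and uniform on $\{-1,1\}$. Then $L=\mu=\sigma=\tmix=1$ are admissible. For $t\ge1$, choose $\tau_t\in\{0,1\}$ so that $o_{t-\tau_t}=\max\{o_{t-1},o_t\}$, a variable with mean $1/2$.

Suppose that~\eqref{eq:source} held with any universal constants. For small $\alpha$ and all large $t$, we would have $\E|\theta_t|\le1/8$, and hence $\E|\theta_{t-\tau_t}|\le\E|\theta_t|+\E|\theta_{t-1}|\le1/4$. The update would then give $\E[\theta_{t+1}]\ge\E[\theta_t]+\alpha/4$ for all large $t$, contradicting $\E|\theta_t|\le1/8$.

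\end{document}
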